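# ON THE LOWER SEMICONTINUOUS APPROXIMATION OF EXPECTATIONS

Claude

*Autonomous unpublished manuscript*

## A Direct Proof by Lipschitz Minorants

Vogel and Lachout showed that expectations with respect to weakly convergent probability measures satisfy the lower half of continuous convergence. Their theorem assumes that, up to a summand with asymptotically nonnegative expectation, the integrands are lower equiintegrable and obey a joint lower limit condition almost everywhere. This note proves the theorem, with unchanged assumptions, from the definition of weak convergence and one application of monotone convergence. Neither the portmanteau theorem nor an almost sure representation is used.

*Keywords:* continuous convergence, weak convergence, Fatou's lemma, Lipschitz minorants, stochastic programming

*AMS Subject Classification:* 90C15, 60B10, 28A20

## 1. INTRODUCTION

Stability theorems in stochastic programming usually require that the approximating objective functions do not fall below the true one in the limit. If these functions are expectations, and both the distribution and the integrand are approximated, the requirement is a Fatou lemma with varying measures. The main result of this kind in the paper of Vogel and Lachout is Theorem 3.1 of [10]. It extends a theorem of Artstein and Wets [2], replacing equitightness by lower equiintegrability.

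Weak convergence gives information about bounded continuous functions, whereas the integrands may be unbounded, discontinuous and dependent on $n$. The proof in [10], like the later one in [4, 6], crosses this gap in two stages. It passes from the integrands to lower semicontinuous (l.s.c.) functions, and then cites a theorem whose proof passes from these to continuous functions.

The aim of this note is to show that one stage suffices. A single formula gives an increasing sequence of bounded Lipschitz functions, each of which lies below all sufficiently late truncated integrands. The definition of weak convergence applies to these functions directly.

Section 2 recalls the earlier arguments, proves the theorem and compares the proofs. Section 3 applies the theorem to probabilities. The "pointwise approach" of [10, Theorem 3.2], which takes the convergence of suitable integrals as a hypothesis, is not treated.

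The setting is that of [10]. For $n\in\mathbb N_0=\mathbb N\cup\{0\}$, let $P_n$ be a Borel probability measure on $\mathbb R^m$, let $\varphi_n:\mathbb R^p\times\mathbb R^m\to\mathbb R$, and put
$$f_n(x):=\int\varphi_n(x,z)\,\mathrm dP_n(z).$$
Integrands are Borel measurable in $z$, and $\chi_A$ is the indicator of $A$. We write $f_n\xrightarrow[\{x_0\}]{\mathrm l}f_0$ if
$$\liminf_{n\to\infty}f_n(x_n)\ge f_0(x_0)\qquad\text{whenever }x_n\to x_0 .$$
Weak convergence of $P_n$ to $P_0$ means that $\int h\,\mathrm dP_n\to\int h\,\mathrm dP_0$ for every bounded continuous $h$.

## 2. EXPECTATIONS WITH RESPECT TO WEAKLY CONVERGENT MEASURES

Fatou's lemma for varying measures and nonnegative integrands was obtained by Serfozo [9] on locally compact spaces. Feinberg, Kasyanov and Zadoianchuk [6] gave a short proof on metric spaces. Their result was extended to uniformly integrable negative parts in [4] and to parametric integrands in [5].

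The proofs in [6] and [10] follow the same plan. They form the lower closure of the infimum of all integrands with index $n\ge k$, and apply to it the portmanteau inequality
$$\liminf_{n\to\infty}\int u\,\mathrm dP_n\ge\int u\,\mathrm dP_0\qquad(u\text{ l.s.c. and bounded below}).\tag{2.1}$$
This inequality is already the desired assertion for a fixed integrand, and it needs an approximation argument of its own. Alternatively, one can combine the ordinary Fatou lemma with Skorokhod's representation theorem [3, Theorem 6.7]. The work then lies in constructing the representation, which takes considerably longer than the proof below.

The ingredients used here are classical. The lower truncation and the infimum over $n\ge k$ occur in [10]. The Lipschitz envelope $\inf_y\{u(y)+k\|y-z\|\}$, associated with Baire, Pasch and Hausdorff, is a standard tool for proving (2.1); see [1, Section 5.1]. Hess [7] described lower epi-limits through such envelopes, cf. formula (5) in [5]. In [5, 8] envelopes are taken in the decision variable, and the limiting behaviour of their integrals is a hypothesis. The contribution of this note is only the arrangement: we take the envelope of a whole tail of the sequence, in the integration variable, and let one index control the tail, the slope and the height.

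**Definition 2.1** ([10]). A family $\{(u_n,P_n),\,n\in\mathbb N\}$ is *lower equiintegrable* if
$$\lim_{\Delta\to\infty}\ \inf_{n\in\mathbb N}\int u_n\,\chi_{\{u_n<-\Delta\}}\,\mathrm dP_n=0 .$$

**Theorem 2.1** ([10, Theorem 3.1]). Let $x_0\in\mathbb R^p$ and $\varphi_n=\psi_n+\xi_n$ for $n\in\mathbb N$. Assume the following for every sequence $x_n\to x_0$.

(V1) $P_n\to P_0$ weakly.

(V2) For $P_0$-almost every $z$, each sequence $z_n\to z$ satisfies $\liminf_n\psi_n(x_n,z_n)\ge\varphi_0(x_0,z)$.

(V3) $\varphi_n(x_n,\cdot)$ is $P_n$-integrable for every $n\in\mathbb N_0$, and $\{(\psi_n(x_n,\cdot),P_n),\,n\in\mathbb N\}$ is lower equiintegrable.

(V4) The sequence $\int\xi_n(x_n,z)\,\mathrm dP_n(z)$ is bounded below and has a nonnegative lower limit.

Then $f_n\xrightarrow[\{x_0\}]{\mathrm l}f_0$.

*Proof.* Fix $x_n\to x_0$ and $\varepsilon>0$, and write $\psi_n(z)$ for $\psi_n(x_n,z)$. For $\Delta>0$ the functions $g_n:=\max\{\psi_n,-\Delta\}$ satisfy $g_n\le\psi_n-\psi_n\chi_{\{\psi_n<-\Delta\}}$. So by (V3) we can fix $\Delta$ with
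$$\int g_n\,\mathrm dP_n\le\int\psi_n\,\mathrm dP_n+\varepsilon\qquad\text{for all }n.\tag{2.2}$$
For $k\in\mathbb N$ define
$$h_k(z):=\min\Big\{k,\ \inf_{n\ge k,\ y\in\mathbb R^m}\big(g_n(y)+k\|y-z\|\big)\Big\}.\tag{2.3}$$
Then $-\Delta\le h_k\le k$ and $h_k\le h_{k+1}$. As an infimum of $k$-Lipschitz functions, $h_k$ is $k$-Lipschitz. The choice $y=z$ shows that $h_k\le g_n$ for $n\ge k$. Hence, by (V1),
$$\int h_k\,\mathrm dP_0=\lim_{n\to\infty}\int h_k\,\mathrm dP_n\le\liminf_{n\to\infty}\int g_n\,\mathrm dP_n.\tag{2.4}$$

We claim that $\sup_k h_k(z)\ge\varphi_0(x_0,z)$ at every $z$ where (V2) holds. Let $c$ be any real number with $c>\sup_kh_k(z)$. For each $k>c$, (2.3) provides $n_k\ge k$ and $y_k$ with $g_{n_k}(y_k)+k\|y_k-z\|<c$. Therefore
$$\psi_{n_k}(y_k)<c\qquad\text{and}\qquad\|y_k-z\|<(c+\Delta)/k .$$
Along a subsequence on which $n_k$ increases strictly, put $z_{n_k}:=y_k$, and put $z_n:=z$ for all other $n$. Then $z_n\to z$, and (V2) gives $\varphi_0(x_0,z)\le c$. This proves the claim.

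By the claim and monotone convergence, then (2.4) and (2.2), and finally (V4),
$$f_0(x_0)\le\lim_{k\to\infty}\int h_k\,\mathrm dP_0\le\liminf_{n\to\infty}\int\psi_n\,\mathrm dP_n+\varepsilon\le\liminf_{n\to\infty}f_n(x_n)+\varepsilon .$$
Since $\varepsilon>0$ was arbitrary, the theorem follows. $\square$

Written out in full, the argument of [6, 10] needs a sequence of lower closures and, to establish (2.1), a further approximation of each of them. It therefore applies a convergence theorem for integrals at two nested levels. The proof above has one sequence and one such application. Lower closures and inequality (2.1) disappear, as does the separate removal of an upper truncation in [6]. The verification of the claim is not an added cost: the corresponding statement about lower closures is also needed in [10], where it is asserted without details.

**Remark 2.1.** The same proof gives the later, more general form of the lemma for probability measures, cf. [4, Theorem 2.4].

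(i) Any metric space may replace $\mathbb R^m$, with its distance in (2.3). Neither separability nor completeness is used, and (V1) is needed only for bounded Lipschitz functions.

(ii) If $\xi_n=0$, the integrands may take values in $[-\infty,+\infty]$, and it suffices that their integrals exist in this interval. Points with $g_n(y)=+\infty$ do not contribute to (2.3).

(iii) In Definition 2.1, $\inf_n$ may be replaced by $\liminf_n$, since (2.2) is needed only for large $n$.

In particular, (2.1) is obtained as the special case $\psi_n=\varphi_0=u$.

**Example 2.1.** Let $m=1$, $P_n=\delta_{1/n}$, $P_0=\delta_0$ and $\varphi_n(x,z)=\psi_n(x,z)=\chi_{\{z\ne1/n\}}$. The integrands tend to $1$ pointwise, although $f_n=0$ for all $n\in\mathbb N$. Formula (2.3) gives
$$h_k(z)=\min\big\{1,\ k\operatorname{dist}(z,\{1/n:n\ge k\})\big\}\ \uparrow\ \chi_{\{z\neq0\}} .$$
Thus the minorants detect the moving point at which the mass sits, and they yield the exact bound $0$.

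## 3. PROBABILITIES OF SETS DEPENDING ON A PARAMETER

For indicator integrands with $\xi_n=0$, conditions (V3) and (V4) hold automatically. Let $\gamma_1,\dots,\gamma_q:\mathbb R^p\times\mathbb R^m\to\mathbb R$ be Borel measurable in the second variable, and put
$$M(x):=\{z:\max_l\gamma_l(x,z)\le0\},\qquad M^o(x):=\{z:\max_l\gamma_l(x,z)<0\},\qquad\pi_n(x):=P_n(M(x)).$$
Part (i) of the next statement is Proposition 4.1 of [10].

**Proposition 3.1.** Assume (V1) and let $x_n\to x_0$.

(i) If every $\gamma_l$ is l.s.c. at each point of $\{x_0\}\times\mathbb R^m$, then $\limsup_n\pi_n(x_n)\le\pi_0(x_0)$.

(ii) If every $\gamma_l$ is upper semicontinuous at each point of $\{x_0\}\times\mathbb R^m$ and $P_0\big(M(x_0)\setminus M^o(x_0)\big)=0$, then $\liminf_n\pi_n(x_n)\ge\pi_0(x_0)$.

*Proof.* We apply Theorem 2.1 with $\psi_n=\varphi_n$. Only (V2) has to be checked, so let $z_n\to z$.

i) Take $\varphi_n(x,z)=1-\chi_{M(x)}(z)$. For $z\in M(x_0)$ there is nothing to check. Otherwise $\gamma_l(x_0,z)>0$ for some $l$, so $\gamma_l(x_n,z_n)>0$ and $\varphi_n(x_n,z_n)=1$ for large $n$.

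ii) Take $\varphi_n(x,z)=\chi_{M(x)}(z)$. For $z\notin M(x_0)$ there is nothing to check. For $z\in M^o(x_0)$, all $\gamma_l(x_n,z_n)$ are negative for large $n$, so $\varphi_n(x_n,z_n)=1$. The remaining points form a $P_0$-null set. $\square$

Proposition 4.2 of [10] asserts $\pi_n(x_n)\to\pi_0(x_0)$ for continuous $\gamma_l$ under a different pair of conditions: $M(x)\subset\operatorname{cl}M^o(x)$ for $x$ near $x_0$, and $P_0(\partial M(x_0))=0$. As stated, these conditions are not sufficient.

**Example 3.1.** Let $p=m=q=1$, $\gamma_1(x,z)=x^2-z^2$, $x_0=0$ and $P_n=\delta_0$ for all $n\in\mathbb N_0$. Then $M(x)=\operatorname{cl}M^o(x)$ for every $x$, and $M(0)=\mathbb R$ has empty boundary. Nevertheless $\pi_n(1/n)=0$, while $\pi_0(0)=1$.

The assertion becomes correct if $\partial M(x_0)$ is replaced by $\partial M^o(x_0)$. Indeed, the inclusion $M(x_0)\subset\operatorname{cl}M^o(x_0)$ gives $M(x_0)\setminus M^o(x_0)\subset\partial M^o(x_0)$, so both parts of Proposition 3.1 apply. This correction does not affect Theorem 3.1 of [10].
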